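# The Price of Equalized Odds in Online Learning, via Non-Convex Approachability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurate an online decision maker can be when she must guarantee equalized odds against adversarial labels. Contexts are stochastic, and Nature picks each label without seeing the current sensitive context. The constraint is not convex and escapes the approachability framework of Chzhen, Giraud and Stoltz. Consider binary labels and any number of groups whose context distributions are within total variation distance $\tau$ of one another. We give in closed form a set of confusion tables, together with a strategy that ensures exact equalized odds against every Nature and learns the best classifier in this set when the labels are stationary. For every $\tau$, there are populations on which the set cannot be enlarged. In particular, the worst-case optimal error rate on balanced, perfectly predictable labels is exactly $\tau^2/\bigl(2(1-\tau+\tau^2)\bigr)$. With a tolerance $\delta$, the best advantage over a coin toss on such labels is of order $\delta+1-\tau$, for every population. With three labels or more, any dependence between the two contexts forces the decisions to be uninformative.

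## 1 Introduction

Equalized odds [12] asks that the true positive rate and the false positive rate of a decision rule be the same in all groups. For a rule used sequentially, these rates are read from the record of past decisions. The decision maker would like this record to be fair however the labels evolve, and to be accurate when the labels are learnable. This article determines to what extent she can have both.

Chzhen, Giraud and Stoltz [10] used Blackwell's approachability [5] to settle such questions for demographic parity, group-wise calibration and equalized payoffs. These criteria are normalized by group sizes, which the adversary cannot influence, so they define convex target sets. Equalized odds is normalized by the numbers of positive and negative labels in each group, which the adversary controls. Two fair periods may then add up to an unfair record. The target set is not convex, and replacing it by a convex subset rules out informative decisions whenever base rates differ (Remark 3).

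Our main result solves this non-convex problem. The answer depends on how well Nature can tell the groups apart, as measured by the largest total variation distance $\tau$ between their context distributions. When $\tau=1$, only decisions independent of the labels are compatible with the guarantee. When $\tau<1$, all classifiers satisfying an explicit likelihood-ratio bound are compatible with it, and this bound is optimal. For moderate $\tau$ it excludes only very accurate classifiers, so the guarantee can come at no cost in accuracy.

*Related works in fair online learning.* Blum et al. [6] showed that equalized odds is incompatible with no-regret against an adversary who sees the groups. They did not determine what accuracy remains possible. Bechavod et al. [3] obtain positive results for i.i.d. data and a single equalized rate. The shields of Cano et al. [9] enforce demographic parity or equal opportunity at prescribed horizons; these authors also note that fairness is not preserved by concatenation. In the batch setting, Blum et al. [7] destroy the accuracy of equalized-odds classifiers by turning the labels of one group into noise. Asiaee and Aryan [2] observe that a fixed fair classifier stays fair under shifts that preserve the law of the features given label and group, a restriction that we do not impose. To our knowledge, no earlier strategy guarantees exact equalized odds against adversarial labels while learning an informative classifier on stationary ones.

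*Related works in approachability.* Hou [13] and Spinat [15] proved that a closed set is approachable if and only if it contains a B-set; see [1, 14] for the link with viability theory. Section 3 adapts their ideas, and our contribution is to compute the largest such subset. Exploiting benign opponents is the theme of opportunistic approachability [4], and switching to a safe strategy after a failed test is a classical device [8]. The distinction between an aware and an unaware Nature, and the role of total variation, come from [10].

*Outline.* Section 2 sets up the problem and Section 3 reduces it to the search for stable sets. Section 4 contains the main result. Section 5 treats approximate equalized odds, and Section 6 shows that three features of the main result cannot be relaxed. Proofs missing from the main body are in the appendices.

*Notation.* We write $\mathcal P(\mathcal A)$ for the distributions on a finite set $\mathcal A$, $\mathrm{TV}$ for total variation, $\|\cdot\|$ for the Euclidean norm, and $d(\cdot,\mathcal C)$ for the Euclidean distance to a set $\mathcal C$.

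## 2 Equalized odds cast as an approachability problem

The sets $\mathcal A$ of decisions, $\mathcal B$ of labels and $\mathcal S$ of groups are finite, with $|\mathcal S|\ge2$. Non-sensitive contexts lie in a standard Borel space $\mathcal X$. The *population* is a distribution $\mathbf Q$ on $\mathcal X\times\mathcal S$, with group proportions $\gamma_s>0$ and conditional distributions $\mathbf Q^s$ on $\mathcal X$. The Player knows the $\gamma_s$ but not the $\mathbf Q^s$. We set
$$\tau(\mathbf Q)=\max_{s,s'}\mathrm{TV}(\mathbf Q^s,\mathbf Q^{s'}).$$

> **Protocol 2.1.** For $t=1,2,\dots$
> 1. A pair $(x_t,s_t)\sim\mathbf Q$ is drawn independently of the past.
> 2. Simultaneously, Nature sees $x_t$ and draws $b_t\in\mathcal B$, and the Player sees $(x_t,s_t)$ and draws $a_t\in\mathcal A$.
> 3. Both observe $(a_t,b_t,x_t,s_t)$.

**Remark 1 (Awareness).** A Nature who sees $s_t$ is covered by appending $s_t$ to $x_t$, which gives $\tau(\mathbf Q)=1$. Unlike in the main protocol of [10], the Player sees $s_t$, as do the classifiers of [12]. Proposition 3 shows that this is necessary.

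At each round the Player chooses a *policy*, that is, a measurable family $p=(p^{x,s})$ in $\mathcal P(\mathcal A)$. Nature chooses a measurable family $q=(q^x)$ in $\mathcal P(\mathcal B)$. Both choices may depend on the past. Nature is *stationary* if it always uses the same $q$.

The payoff $m_t=m(a_t,b_t,s_t)\in\mathbb R^{\mathcal S\times\mathcal A\times\mathcal B}$ is the basis vector of index $(s_t,a_t,b_t)$ divided by $\gamma_{s_t}$, and $\overline m_T$ is the average of $m_1,\dots,m_T$. The conditional expectation of $m_t$ given the past is $m(p_t,q_t)$, where
$$m(p,q)_s(a,b)=\int p^{x,s}(a)\,q^x(b)\,\mathrm d\mathbf Q^s(x).$$

A *table* is an element $z=(z_s)$ of $\mathcal P(\mathcal A\times\mathcal B)^{\mathcal S}$. We factor it as
$$z_s(a,b)=\pi_s(b)\,M_{s,b}(a).$$
The $\pi_s(b)$ are the *base rates*, collectively denoted by $\pi(z)$, and $M_{s,b}\in\mathcal P(\mathcal A)$ is the distribution of decisions given group and label. A table is *trivial* if all the $M_{s,b}$ can be taken equal.

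**Definition 1.** A strategy *guarantees* a closed set of tables $\mathcal C$ if, for all $\varepsilon>0$,
$$\sup_{\text{strategies of Nature}}\ \mathbb P\Bigl(\sup_{t\ge T}d(\overline m_t,\mathcal C)\ge\varepsilon\Bigr)\longrightarrow0\qquad\text{as }T\to\infty .$$

**Remark 2 (Uniformity).** Uniformity over Nature is part of the classical definition of approachability [14], and the bounds of [10] provide it. Without it, the Player could tolerate one large violation at an arbitrarily late date and toss coins ever after.

### 2.1 Statement of the fairness constraint

For $\delta\in[0,1]$, equalized odds up to $\delta$ corresponds to the closed set
$$\mathcal C_\delta=\bigl\{z:\ \mathrm{TV}(M_{s,b},M_{s',b})\le\delta\ \text{ whenever }\ \pi_s(b)\,\pi_{s'}(b)>0\bigr\}.$$
The tables of $\mathcal C_0$ are those of the form $z_s(a,b)=\pi_s(b)M_b(a)$. We denote them by $(\pi,M)$.

### 2.2 Statement of the objective

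A loss $\ell(a,b,s)$ is given. With $\ell(z)=\sum_{s,a,b}\gamma_s\,\ell(a,b,s)\,z_s(a,b)$, the average loss of the Player is $\ell(\overline m_T)$. She wants it to be small against stationary Natures. For a set of tables $\mathcal K$, let
$$\mathrm{val}(\mathcal K,q)=\min\bigl\{\ell(m(p,q)):\ p\text{ a policy},\ m(p,q)\in\mathcal K\bigr\}.$$
Thus $\mathrm{val}(\mathcal C_0,q)$ is the loss of the best fair classifier in the batch setting.

### 2.3 Summary table

| Constraint guaranteed against every Nature | What can still be learned | Reference |
|---|---|---|
| Equal opportunity | the best fair policy | Example 1 |
| Equalized odds, two labels | the best policy with table in $\mathcal K_\tau$, and no more in the worst case | Theorem 1 |
| Equalized odds up to $\delta$, two labels | an advantage of order $\delta+1-\tau$ | Theorem 2 |
| Equalized odds, three labels or more, $\tau>0$ | only trivial tables | Theorem 3 |

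## 3 Approachability theory adapted to non-convex constraints

**Definition 2.** A non-empty compact set of tables $\mathcal K$ is *stable* if
$$\forall z\in\mathcal K,\ \ \forall q,\ \ \forall u\in(0,1),\ \ \exists p\quad\text{s.t.}\quad uz+(1-u)\,m(p,q)\in\mathcal K .$$

In words, if the record is in $\mathcal K$ and Nature announces its behavior for the next period, then the Player can end that period in $\mathcal K$. This is a form of the B-set condition.

**Proposition 1.** A strategy that guarantees $\mathcal C$ also guarantees some stable subset of $\mathcal C$.

The converse requires estimates of the functions $g_s(x)=\mathbb P(s_t=s\mid x_t=x)/\gamma_s$. These are the densities of the $\mathbf Q^s$ with respect to the marginal $\mathbf Q_{\mathcal X}$.

**Assumption 1 (consistent estimation).** The Player has estimators $\hat g_{t,s}:\mathcal X\to[0,1/\gamma_s]$, built from $(x_i,s_i)_{i\le t}$, such that
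$$\mathrm{err}_t:=\sum_s\int|\hat g_{t,s}-g_s|\,\mathrm d\mathbf Q_{\mathcal X}\longrightarrow0\quad\text{a.s.}$$

When $\mathcal X=\mathbb R^k$, this holds for every $\mathbf Q$. Indeed, for bounded responses, the moving-window regression estimate with bandwidth $h_t\to0$ and $th_t^k\to\infty$ is almost surely $L^1$-consistent for all distributions [11].

Let $\mathcal K(\pi)$ be the set of tables of $\mathcal K$ with base rates $\pi$. We call $\mathcal K$ *regular* if, for every $\pi$ with positive entries:

- the set $\mathcal K(\pi)$ is convex and contains the table of uniformly random decisions;
- there is a constant $C_\pi$ such that $d(z,\mathcal K(\pi))\le C_\pi\|\pi(z)-\pi\|$ for all $z\in\mathcal K$.

**Proposition 2.** Let $\mathcal K$ be stable and regular, and let Assumption 1 hold. There is a strategy, depending only on $\mathcal K$, $\ell$, $(\gamma_s)$ and the estimators, that guarantees $\mathcal K$ and satisfies
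$$\ell(\overline m_T)\to\mathrm{val}(\mathcal K,q)\quad\text{a.s.}$$
against every stationary $q$ with positive base rates.

**Example 1: Equal opportunity is free.** Let $\mathcal K$ consist of the tables in which $M_{s,1}=M_1$ does not depend on $s$. The constant policy $p\equiv M_1$ shows that $\mathcal K$ is stable. It is regular, since one can change the base rates and keep the $M_{s,b}$. So equal opportunity can be guaranteed, even against an aware Nature, while learning the best fair policy. Equalized odds is harder because no constant policy preserves both $M_0$ and $M_1$ when they differ.

## 4 Equalized odds with binary labels: the exact frontier

Let $\mathcal B=\{0,1\}$ and $\tau\in[0,1]$. For $y\in[0,1]$, define
$$\Psi(y)=\max_{0\le u\le1}\ (\tau u-yu^2)=\begin{cases}\tau-y&\text{if }y\le\tau/2,\\ \tau^2/(4y)&\text{if }y>\tau/2.\end{cases}$$
Let $\mathcal K_\tau\subseteq\mathcal C_0$ be the compact set of tables $(\pi,M)$ such that
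$$(1-\tau)\,M_b(a)\ \ge\ \Psi\bigl(\pi_s(b)\bigr)\,\bigl(M_{1-b}(a)-M_b(a)\bigr)\qquad\text{for all }s,a,b.\tag{1}$$

A population is *$\tau$-extremal* if $\mathbf Q^s=(1-\tau)\mu_*+\tau\mu_s$, where the distributions $\mu_*$ and $(\mu_s)_{s\in\mathcal S}$ are carried by pairwise disjoint sets $\mathcal X_*$ and $(\mathcal X_s)_{s\in\mathcal S}$. The context then reveals the group with probability $\tau$ and says nothing about it otherwise.

**Theorem 1.** Let the labels be binary, with any finite numbers of groups and decisions.

1. Under Assumption 1, a single strategy achieves the following for every population with $\tau(\mathbf Q)\le\tau$. It guarantees $\mathcal K_\tau$, hence exact equalized odds. Against every stationary $q$ with positive base rates, its average loss converges almost surely to $\mathrm{val}(\mathcal K_\tau,q)$.
2. On a $\tau$-extremal population, every strategy that guarantees $\mathcal C_0$ also guarantees $\mathcal K_\tau$. Against every stationary $q$ it therefore has $\liminf\ell(\overline m_T)\ge\mathrm{val}(\mathcal K_\tau,q)$ almost surely, even if it was designed with knowledge of $\mathbf Q$ and $q$.

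**Example 2: No cost for moderate $\tau$.** Whenever the optimal fair classifier of the batch setting satisfies (1), the adversarial guarantee costs no accuracy. Take binary decisions, $\tau=0.3$ and base rates in $[0.3,0.7]$. Then (1) holds as soon as the false positive and false negative rates both lie between 9% and 50%. For arbitrary base rates, $M_b(a)\ge\tau M_{1-b}(a)$ for all $a,b$ is sufficient, since $\Psi\le\tau$.

**Example 3: The price on predictable labels.** Consider the 0–1 loss, and labels that are a deterministic function of $x$ with base rate $1/2$ in every group. The batch optimum is $0$, and every table with these base rates is produced by some policy. The error rate is $e=(M_0(1)+M_1(0))/2$. Adding the two inequalities (1) with $a\neq b$ gives $2(1-\tau)e\ge\tau^2(1-2e)$, and equality is feasible with $M_0(1)=M_1(0)$. Hence
$$\mathrm{val}(\mathcal K_\tau,q)=\frac{\tau^2}{2(1-\tau+\tau^2)}.\tag{2}$$
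This equals $1/6$ at $\tau=1/2$, and $1/2$ against an aware Nature.

The core of the first part of the theorem is the next lemma. Nature may make the labels unpredictable, so the Player cannot keep $M_0$ and $M_1$ fixed. She can, however, let them drift toward each other at the same speed in all groups.

**Lemma 1.** If $\tau(\mathbf Q)\le\tau$, then $\mathcal K_\tau$ is stable.

*Proof.* If $\tau=1$, then $\mathcal K_\tau$ consists of the trivial tables and a constant policy works. Assume now that $\omega:=1-\tau>0$. Fix $(\pi,M)\in\mathcal K_\tau$, $q$ and $u$. We abbreviate
$$q(x)=q^x(1),\quad q_s=\int q\,\mathrm d\mathbf Q^s,\quad \pi_s=\pi_s(1),\quad \pi_s'=u\pi_s+(1-u)q_s,\quad\Delta=M_1-M_0 .$$
Condition (1) says that $M_0+\theta\Delta\in\mathcal P(\mathcal A)$ for every $s$ and every $\theta$ in
$$I_s=\bigl[-\Psi(1-\pi_s)/\omega,\ \ 1+\Psi(\pi_s)/\omega\bigr].$$

*Step 1: a label rate present in all groups.* The set
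$$J_s=\Bigl\{\tfrac1\omega\textstyle\int\varphi q\,\mathrm d\mathbf Q^s\ :\ \varphi:\mathcal X\to[0,1],\ \int\varphi\,\mathrm d\mathbf Q^s=\omega\Bigr\}$$
is a subinterval of $[0,1]$. Any two of the $\mathbf Q^s$ dominate a common measure of mass $\omega$, so any two of these intervals meet. By Helly's theorem on the line, they have a common point $c$. Let $\varphi_s$ be a function witnessing $c\in J_s$.

*Step 2: the response.* A policy $p$ leads to the fair table $(\pi',M')$ if and only if, for all $s$,
$$\begin{aligned}u\,\pi_sM_1+(1-u)\int q(x)\,p^{x,s}\,\mathrm d\mathbf Q^s&=\pi'_sM_1',\\ u(1-\pi_s)M_0+(1-u)\int(1-q(x))\,p^{x,s}\,\mathrm d\mathbf Q^s&=(1-\pi_s')M_0'.\end{aligned}\tag{3}$$
Let $\psi_s=1-c+(q_s-\pi_s')\varphi_s/\omega$. By the choice of $\varphi_s$,
$$\int q\,\psi_s\,\mathrm d\mathbf Q^s=q_s-c\pi'_s,\qquad\int(1-q)\,\psi_s\,\mathrm d\mathbf Q^s=(1-c)(1-\pi_s').\tag{4}$$
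Substituting (4) shows that (3) is solved by
$$p^{x,s}=M_0+\psi_s(x)\Delta,\qquad M_0'=M_0+(1-u)(1-c)\Delta,\qquad M_1'=M_1-(1-u)c\,\Delta.\tag{5}$$

*Step 3: the response is a policy.* Since $q_s-\pi'_s=u(q_s-\pi_s)$,
$$\psi_s=(1-u\varphi_s)(1-c)+u\varphi_s\Bigl(1+\frac{q_s-\omega c-\pi_s}{\omega}\Bigr).\tag{6}$$
We have $q_s-\omega c=\int(1-\varphi_s)q\,\mathrm d\mathbf Q^s\in[0,\tau]$. The last parenthesis in (6) thus lies between $-(\tau-(1-\pi_s))/\omega$ and $1+(\tau-\pi_s)/\omega$. It belongs to $I_s$ because $\Psi(y)\ge\tau-y$. So does $1-c$, hence so does $\psi_s(x)$, and $p^{x,s}\in\mathcal P(\mathcal A)$.

*Step 4: the new table satisfies (1).* If $y'\ge uy$, then
$$u\Psi(y')\le\max_{0\le v\le1}\bigl(\tau uv-y(uv)^2\bigr)\le\Psi(y).$$
Apply this to $\pi'_s\ge u\pi_s$ and to $1-\pi'_s\ge u(1-\pi_s)$. For every $\theta$ in the interval $I_s'$ associated with $\pi_s'$, we get $(1-u)(1-c)+u\theta\in I_s$. Therefore
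$$M_0'+\theta(M_1'-M_0')=M_0+\bigl((1-u)(1-c)+u\theta\bigr)\Delta\in\mathcal P(\mathcal A).\qquad\square$$

For the second part of the theorem, Appendix B shows that Nature can force the Player to use the response (5).

**Remark 3 (Convex targets do not suffice).** Suppose that a convex subset of $\mathcal C_0$ satisfies Blackwell's condition, that is, for each $q$ it contains some $m(p,q)$. Then all its tables whose base rates are positive and differ between two groups are trivial. This is proved after Lemma 3.

## 5 Accuracy under approximate equalized odds: trade-off

We now allow a tolerance $\delta$, and obtain a converse that holds for every population. Let $\mathcal K_\tau^\delta$ consist of the tables $(1-\delta)z+\delta z'$, where $z\in\mathcal K_\tau$ and $z'$ is any table with the same base rates as $z$.

**Theorem 2.** Let the labels be binary, let $\mathbf Q$ be arbitrary, and set $\tau=\tau(\mathbf Q)$.

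1. The set $\mathcal K_\tau^\delta$ is a stable and regular subset of $\mathcal C_\delta$, so Proposition 2 applies to it.
2. Let $z$ belong to a stable subset of $\mathcal C_\delta$ and have all its base rates in $[\kappa,1-\kappa]$, where $\kappa>0$. Then, with $C_\kappa$ depending only on $\kappa$,
$$\mathrm{TV}(M_{s,1},M_{s,0})\le12\,\delta+C_\kappa(1-\tau)\qquad\text{for all }s.$$

Consider again the labels of Example 3. Let $e^\star(\delta)$ be the smallest limiting error rate on these labels among strategies that guarantee $\mathcal C_\delta$. The first part bounds $e^\star(\delta)$ by $1-\delta$ times the quantity (2). Combining this with the second part and Proposition 1 gives the Pareto frontier up to universal constants:
$$\tfrac12\max\{\delta,\,1-\tau\}\ \le\ \tfrac12-e^\star(\delta)\ \le\ 6\delta+\tfrac12C_{1/2}\,(1-\tau).$$

## 6 Beyond the main setting: impossibility results

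Theorem 1 uses binary labels, a Player who sees the groups, and a stationary benchmark. None of these can be dropped.

**Theorem 3 (Three labels or more).** Let $|\mathcal B|\ge3$ and $\tau(\mathbf Q)>0$. Every strategy that guarantees $\mathcal C_0$ also guarantees the set of trivial tables.

This holds for every such population, however small $\tau(\mathbf Q)$ is and however predictable the labels turn out to be. In the binary case, by contrast, the price (2) vanishes quadratically as $\tau\to0$.

**Proposition 3 (Player unawareness).** Let the labels be binary, let $|\mathcal S|\ge3$, and let $\mathbf Q$ be $\tau$-extremal with $\tau>0$. A strategy that guarantees $\mathcal C_0$ and whose policies ignore $s$ also guarantees the set of trivial tables.

**Proposition 4 (No-regret).** Let $\mathcal A=\mathcal B=\{0,1\}$, $\tau(\mathbf Q)>0$ and $\eta<1/2$. No strategy guarantees the set of tables of $\mathcal C_0$ whose error rate exceeds that of the best constant decision by at most $\eta$.

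For exact equalized odds, Proposition 4 extends the incompatibility found in [6] to an unaware Nature.

## 7 Limitations of the current work and topics for future work

The frontier of Theorem 1 is exact in the worst case over populations with a given $\tau$. A particular population may allow more, and Theorem 2 identifies only the order of magnitude. Computing the largest stable subset of $\mathcal C_\delta$ for each $\mathbf Q$ and $\delta$ remains open. In particular, the violations forced in Theorem 3 may be small, and we do not know the trade-off in $\delta$ for three labels.

The statements on the loss are asymptotic and concern stationary Natures. Proposition 4 rules out no-regret, but weaker accuracy guarantees may hold on all sequences. We made no attempt to optimize convergence rates or running time.

Finally, labels are always observed in our protocol, and Definition 1 does not constrain a group–label pair whose frequency tends to zero. Partial monitoring and rare labels would need further ideas.

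## A Proofs for Section 3

For each $q$, the set $Y_q=\{m(p,q):p\text{ a policy}\}$ is convex and compact. Indeed, policies form a weak-$*$ compact convex subset of $L^\infty(\mathbf Q)^{\mathcal A}$, on which $m(\cdot,q)$ is linear and continuous.

Against a stationary $q$, the Hoeffding–Azuma inequality gives $d(\overline m_T,Y_q)\to0$ almost surely. Hence any strategy that guarantees $\mathcal K$ satisfies
$$\liminf\ell(\overline m_T)\ge\mathrm{val}(\mathcal K,q)\quad\text{a.s.}\tag{7}$$

### A.1 Proof of Proposition 1

The argument follows the idea of [13, 15]. Fix the strategy. Call an open set $U$ *negligible* if $\mathbb P(\exists t\ge T:\overline m_t\in U)\to0$ as $T\to\infty$, uniformly over Nature. Let $\mathcal K$ be the complement of the union of all negligible sets. Finite unions of negligible sets are negligible, so every compact set disjoint from $\mathcal K$ has a negligible neighborhood.

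The sets $\{d(\cdot,\mathcal C)>\varepsilon\}$ are negligible, so $\mathcal K$ is a compact subset of $\mathcal C$. The $\overline m_t$ stay in a fixed compact ball, and the points of this ball at distance at least $\varepsilon$ from $\mathcal K$ form a compact set. Hence $\mathcal K$ is non-empty and the strategy guarantees it.

Fix $z\in\mathcal K$, $q$ and $u$, and suppose that $Y=uz+(1-u)Y_q$ misses $\mathcal K$. The open $3\varepsilon$-neighborhood of $Y$ is then negligible for some $\varepsilon>0$. The open ball of center $z$ and radius $\varepsilon$ is not negligible. So there is $\beta>0$ such that, for each $T$, some strategy of Nature brings $\overline m_t$ into this ball at a time $t\ge T$ with probability at least $\beta$.

Modify that strategy so that it plays $q$ after the first such time $\sigma$, and let $\sigma'=\lceil\sigma/u\rceil$. By Hoeffding–Azuma, the average payoff over rounds $\sigma+1,\dots,\sigma'$ is within $\varepsilon$ of $Y_q$ with conditional probability tending to $1$ as $T\to\infty$. Also $|\sigma/\sigma'-u|\le1/T$. For large $T$, the point $\overline m_{\sigma'}$ is thus within $3\varepsilon$ of $Y$ with probability at least $\beta/2$. This is a contradiction. $\square$

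If the policies of the strategy ignore $s$, the same proof applies with $Y_q$ restricted to such policies. The set $\mathcal K$ is then stable with responses that ignore $s$.

### A.2 Proof of Proposition 2

Write $d_t=d(\overline m_t,\mathcal K)$ and $D_t=t\,d_t$. Let $y_t$ be a point of $\mathcal K$ nearest to $\overline m_t$. Let $v_t=(\overline m_t-y_t)/d_t$, with $v_t=0$ if $d_t=0$. Let $\rho\ge1$ bound the diameter of the set of all payoffs and tables. The strategy alternates between two modes.

**Safe mode.** At round $t+1$ and for each $x$, the tuple $(p^{x,s}_{t+1})_s$ is the lexicographically first minimizer over $\mathcal P(\mathcal A)^{\mathcal S}$ of
$$\max_b\ \sum_{s,a}\hat g_{t,s}(x)\,p^s(a)\,v_t(s,a,b).$$
We claim that
$$\langle v_t,\ m(p_{t+1},q)-y_t\rangle\le2\,\mathrm{err}_t\qquad\text{for all }q.\tag{8}$$

Assume $d_t>0$, the other case being trivial. Let $V(x)$ be the value of the same finite game with $g$ in place of $\hat g_t$. The entries of $v_t$ lie in $[-1,1]$, so
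$$\langle v_t,m(p_{t+1},q)\rangle\le\int V\,\mathrm d\mathbf Q_{\mathcal X}+2\,\mathrm{err}_t.$$
By the minimax theorem at each $x$, there is a measurable $q^*$ with $\langle v_t,m(p,q^*)\rangle\ge\int V\,\mathrm d\mathbf Q_{\mathcal X}$ for all $p$. By stability, for each $u$ there is $p$ such that $y_t+(1-u)w\in\mathcal K$, where $w=m(p,q^*)-y_t$. Since $y_t$ is a nearest point,
$$2d_t\langle v_t,w\rangle\le(1-u)\rho^2.$$
Letting $u\to1$ gives $\int V\,\mathrm d\mathbf Q_{\mathcal X}\le\langle v_t,y_t\rangle$, which proves (8).

In either mode, $D_{t+1}\le\|D_tv_t+m_{t+1}-y_t\|$. Hence $D_{t+1}\le D_t+\rho$ and, when $D_t>0$,
$$D_{t+1}\le D_t+\langle v_t,m_{t+1}-y_t\rangle+\frac{\rho^2}{2D_t}.\tag{9}$$
Consider the martingale $W_T=\sum_{t<T}\langle v_t,m_{t+1}-m(p_{t+1},q_{t+1})\rangle$, and set
$$e_T=\frac1T\Bigl(\rho+(1+\rho^2)\sqrt T+2\sum_{t<T}\mathrm{err}_t+2\max_{t\le T}|W_t|\Bigr),\qquad e^*_N=\sup_{T\ge N}e_T .$$
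By Assumption 1 and Hoeffding–Azuma, $e_N^*\to0$ almost surely, and in probability uniformly over Nature.

If rounds $n+1,\dots,T$ are all safe, then
$$D_T\le D_n+Te_T.\tag{10}$$
This is clear if $D_T\le\sqrt T$. Otherwise, let $t_0$ be the last time in $[n,T]$ with $D_{t_0}\le\sqrt T$. Then $D_{t_0+1}\le\sqrt T+\rho$, and we sum (9) from $t_0+1$ on, using (8). If there is no such time, we sum from $n$ on.

**Optimistic mode.** Fix a countable algebra generating the Borel sets of $\mathcal X$. Enumerate as $h_1,h_2,\dots$ the rational-valued simple policies built on this algebra, with $h_1$ the uniform policy. This sequence is dense among policies in $L^1(\mathbf Q)$, for every $\mathbf Q$. Let $H_T$ be the convex hull of $h_1,\dots,h_T$, and let
$$\hat m_T(h)=\frac1T\sum_{t\le T}\sum_a h^{x_t,s_t}(a)\,m(a,b_t,s_t).$$
At round $T+1$, the Player uses a minimizer $\hat h_T$ of $\ell(\hat m_T(h))$ over the $h\in H_T$ with $d(\hat m_T(h),\mathcal K)\le T^{-1/3}$. If there is no such $h$, she uses $h_1$.

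**Switching rule.** The Player uses $h_1$ at round 1 and sets $R=1$. After round $R$ she is optimistic, up to and including the first round $n>R$ such that
$$D_n>R\sqrt{d_R}+n^{3/4}.$$
We call this round an *alarm*. She then plays safe at rounds $n+1,\dots,n^2$, sets $R=n^2$, and starts again.

**Part I: the guarantee.** By (10), every restart time $R>1$ satisfies
$$d_R\le\rho R^{-1/2}+e_R.\tag{11}$$
Let $T$ be an optimistic round following the restart $R$. Either $T-1=R$ or there was no alarm at $T-1$. In both cases,
$$d_T\le\frac RT\sqrt{\rho\,d_R}+T^{-1/4}+\frac\rho T.$$
We use $d_R\le\rho$ when $R\le\sqrt T$, and (11) otherwise. This gives
$$d_T\le f(T):=\frac{\rho}{\sqrt T}+\sqrt{\rho\bigl(\rho T^{-1/4}+e^*_{\sqrt T}\bigr)}+T^{-1/4}+\frac\rho T .$$
The function $f$ is non-increasing. A safe round $T$ follows an alarm $n\ge\sqrt T$, so (10) gives $d_T\le f(\sqrt T)+e_T^*$. Thus the strategy guarantees $\mathcal K$.

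**Part II: finitely many alarms against a stationary Nature.** Let $q$ have positive base rates $\pi$, and let $N_T=\sum_{t\le T}(m_t-m(p_t,q))$. We apply Hoeffding–Azuma, a union bound over $h_1,\dots,h_T$, and the Borel–Cantelli lemma. Almost surely, for all large $T$,
$$\max_{h\in H_T}\|\hat m_T(h)-m(h,q)\|\le T^{-1/3},\qquad\|N_T\|\le T^{2/3}.\tag{12}$$
For such $T$ the policy $h_1$ is feasible. Therefore $z_T:=m(\hat h_T,q)$ is within $2T^{-1/3}$ of $\mathcal K$.

Extend $\pi(\cdot)$ linearly to all vectors. By regularity, there is a constant $C$ such that
$$d(y,\mathcal K(\pi))\le C\bigl(d(y,\mathcal K)+\|\pi(y)-\pi\|\bigr)\qquad\text{for all }y.$$
We have $\pi(z_T)=\pi$ and $\pi(\overline m_R)-\pi=\pi(N_R)/R$. During an optimistic period,
$$T\,\overline m_T=R\,\overline m_R+\sum_{t=R}^{T-1}z_t+N_T-N_R .$$
Since $\mathcal K(\pi)$ is convex and contained in $\mathcal K$, for large $R$ we get
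$$D_T\le CR\,d_R+C'T^{2/3},$$
with a constant $C'$. If there were infinitely many alarms, then $R\to\infty$ and, by (11), $d_R\to0$. The last bound would eventually stay below the alarm threshold for all $T>R$, which is a contradiction.

**Part III: the limiting loss.** The convex set $\bigcup_nm(H_n,q)$ is dense in $Y_q$, so it contains the relative interior of $Y_q$. The point $m(h_1,q)$ is in this relative interior, because for every policy $p$ and small $\varepsilon>0$, $h_1+\varepsilon(h_1-p)$ is a policy.

Let $z^*\in Y_q\cap\mathcal K$ attain $\mathrm{val}(\mathcal K,q)$. For $\theta\in(0,1)$, the table $z^\theta=(1-\theta)z^*+\theta\,m(h_1,q)$ lies in $\mathcal K(\pi)$ and equals $m(h,q)$ for some $h$ in some $H_n$. By (12), this $h$ is eventually feasible, so $\limsup\ell(z_T)\le\ell(z^\theta)$. Letting $\theta\to0$ and using Part II gives $\limsup\ell(\overline m_T)\le\ell(z^*)$. Together with (7), this concludes the proof. $\square$

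## B Proofs for Section 4

We keep the notation of the proof of Lemma 1.

### B.1 Proof of the first part of Theorem 1

By Lemma 1 and Proposition 2, it remains to check that $\mathcal K_\tau$ is regular. For fixed $\pi$, the inequalities (1) are linear in $M$, and they hold when $M_0=M_1=U$, the uniform distribution.

Let $(\tilde\pi,M)\in\mathcal K_\tau$ and $\varepsilon=\max_s|\tilde\pi_s-\pi_s|$. If $\tau=1$, then $(\pi,M)\in\mathcal K_\tau$. Otherwise, let $\theta=\min\{1,|\mathcal A|\varepsilon/\omega\}$ and $M_b^\theta=(1-\theta)M_b+\theta U$. Since $\Psi$ is 1-Lipschitz,
$$\Psi(\pi_s(b))\bigl(M^\theta_{1-b}(a)-M^\theta_b(a)\bigr)\le(1-\theta)\bigl(\omega M_b(a)+\varepsilon\bigr)\le\omega M_b^\theta(a).$$
So $(\pi,M^\theta)\in\mathcal K_\tau$, and this table is within $O(\varepsilon)$ of $(\tilde\pi,M)$. $\square$

### B.2 Two lemmas

**Lemma 2 (Generic tables).** Let $\mathcal K$ be stable, with any number of labels, and let $q$ have positive base rates $q_s(b)$. Consider the tables of $\mathcal K$ that have positive base rates and satisfy $\pi_s(b)\ne\pi_{s'}(b)$ whenever $q_s(b)\ne q_{s'}(b)$. These tables are dense in $\mathcal K$.

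*Proof.* Given $z\in\mathcal K$, stability provides tables of $\mathcal K$ with base rates $u\pi_s(b)+(1-u)q_s(b)$, and these tables tend to $z$ as $u\to1$. Each required inequality fails for at most one value of $u$. $\square$

**Lemma 3 (Pure noise forces the response).** Let $z=(\pi,M)\in\mathcal C_0$ have binary labels and positive base rates, with the $\pi_s$ not all equal. Let $q\equiv c\in(0,1)$. If $uz+(1-u)m(p,q)=(\pi',M')\in\mathcal C_0$, then $M'$ is given by (5), and
$$\int p^{x,s}\,\mathrm d\mathbf Q^s=M_0+(1-\pi_s')\Delta\qquad\text{for all }s.$$

*Proof.* The constants $\psi_s=1-\pi'_s$ satisfy (4), so (5) solves (3). For any $q$, the difference $(\xi,E_0,E_1)$ between two solutions $(p,M'_0,M'_1)$ of (3) satisfies
$$(1-u)\int q\,\xi^{x,s}\,\mathrm d\mathbf Q^s=\pi'_sE_1,\qquad(1-u)\int(1-q)\,\xi^{x,s}\,\mathrm d\mathbf Q^s=(1-\pi'_s)E_0.\tag{13}$$
For $q\equiv c$, this gives $(1-c)\pi'_sE_1=c(1-\pi'_s)E_0$ for all $s$. Two of the $\pi'_s$ differ, so $E_0=E_1=0$. Then (13) gives $\int\xi^{x,s}\,\mathrm d\mathbf Q^s=0$. $\square$

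*Proof of Remark 3.* Fix such a table, a group $s$ and a constant $q\equiv c\in(0,1)$ with $c\ne\pi_s$. By Blackwell's condition and convexity, one policy $p$ satisfies the hypothesis of Lemma 3 for all $u$. Since $\pi'_s$ varies with $u$, the lemma forces $\Delta=0$. $\square$

### B.3 Proof of the second part of Theorem 1

By Proposition 1 and (7), it suffices to show that every stable $\mathcal K\subseteq\mathcal C_0$ is contained in $\mathcal K_\tau$.

For $\tau=0$, we have $\mathcal K_\tau=\mathcal C_0$. For $\tau=1$, the claim follows from Lemma 2 and the second part of Theorem 2 with $\delta=0$, which is proved independently in Appendix C.

Assume now that $0<\tau<1$. We consider the families $q$ equal to $c\in(0,1)$ on $\mathcal X_*$ and to $r_s\in(0,1)$ on each $\mathcal X_s$. Call a table *generic* if the $\pi_s$ lie in $(0,1)$ and are pairwise distinct. Lemma 2, applied with distinct $r_s$, shows that generic tables are dense in $\mathcal K$. As $\mathcal K_\tau$ is closed, we need only treat a generic $(\pi,M)\in\mathcal K$.

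*Step 1: Nature's choice.* Fix a reference group $o$, a number $c\in(0,1)$ and $u\in[1/2,1)$, and set $r_o=c$. For each $s\neq o$, choose $r_s\in(0,1)$ such that
$$c\,(1-\pi'_o)\,(1-r_s)\,\pi_s'=(1-c)\,\pi'_o\,r_s\,(1-\pi'_s),\tag{14}$$
where $\pi'_s=u\pi_s+(1-u)(\omega c+\tau r_s)$. Such an $r_s$ exists because the left side is larger at $r_s=0$ and smaller at $r_s=1$.

We have $r_s\ne c$. Otherwise (14) would give $\pi'_s=\pi'_o$, and hence $\pi_s=\pi_o$. Moreover, the $\pi'_s$ stay in a fixed compact subset of $(0,1)$. So (14) implies that $r_s\to0$ as $c\to0$, uniformly in $u$.

*Step 2: the decisions on $\mathcal X_*$ are forced.* By stability, some policy $p$ and some $M'$ solve (3). The formulas (5), with $\varphi_s$ the indicator of $\mathcal X_*$, give a second solution, possibly with negative entries. The difference between the two satisfies (13). Multiply the first equation of (13) by $1-r_s$ and the second by $r_s$, and subtract:
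$$(1-u)\,\omega\,(c-r_s)\int\xi^{x,s}\,\mathrm d\mu_*=(1-r_s)\pi'_sE_1-r_s(1-\pi'_s)E_0 .$$
For $s=o$ the left side vanishes, hence so does the right side. By (14), the right side for any other $s$ is a multiple of the one for $o$, so it vanishes too. Thus $\int\xi^{x,s}\,\mathrm d\mu_*=0$ for $s\ne o$. By (6),
$$\int p^{x,s}\,\mathrm d\mu_*=M_0+\Bigl[(1-u)(1-c)+u\Bigl(1+\frac{\tau r_s-\pi_s}{\omega}\Bigr)\Bigr]\Delta\qquad\text{for all }s\ne o.\tag{15}$$
The left side has non-negative entries. Let $c\to0$ and $u\to1$. Since $o$ was arbitrary, every generic table of $\mathcal K$ satisfies
$$\omega M_0(a)\ge\bigl(\tau-\pi_s(0)\bigr)\Delta(a)\qquad\text{for all }s,a.\tag{16}$$

*Step 3: a period of pure noise first.* Apply stability with $q\equiv c\in(0,1)$ and any $u\in(0,1)$. By Lemma 3, $\mathcal K$ contains the generic table with
$$\pi'_s(0)=u\pi_s(0)+(1-u)(1-c),\qquad M_0'=M_0+(1-u)(1-c)\Delta,\qquad M_1'-M_0'=u\Delta .$$
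Write (16) for this table and let $c\to1$:
$$\omega M_0(a)\ge\bigl(\tau u-\pi_s(0)u^2\bigr)\Delta(a).$$
If $\Delta(a)>0$, taking the supremum over $u$ gives (1) for $b=0$. If $\Delta(a)\le0$, that inequality holds because $\Psi\ge0$. Exchanging the two labels gives (1) for $b=1$. $\square$

## C Proofs for Section 5

*Proof of the first part of Theorem 2.* In a table of $\mathcal K_\tau^\delta$, the decision distributions are $(1-\delta)M_b+\delta M'_{s,b}$, so the table lies in $\mathcal C_\delta$. For stability, use $(1-\delta)p+\delta p'$, where $p$ is the response of Lemma 1 and $p'$ is arbitrary. The two components of the table then acquire the same new base rates. For regularity, treat the first component as in Appendix B.1, and change only the base rates of the second. $\square$

*Proof of the second part.* Let $\omega=1-\tau$, and name $0$ and $1$ two groups at distance $\tau$. There is a set $F$ with $\mathbf Q^0(F^c)+\mathbf Q^1(F)=\omega$. Denote by $[c_0,c_1]$ the family $q$ equal to $c_0$ on $F$ and to $c_1$ elsewhere.

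Let $n=12/\kappa\ge24$, and define $L_1$ and $L_2$ by
$$L_2=\pi_0+L_1+\frac{1-\pi_0}{3}=n\pi_1+\frac{n}{n+2}\,(1-\pi_1+L_1).$$
Solving this linear system gives $0<L_1\le n(n+2)/2$, and hence $L_1+L_2\le(n+1)^2$. Set
$$q=[1,0],\qquad q'=\bigl[(\pi_0+L_1)/L_2,\ n\pi_1/L_2\bigr].$$
Applying stability twice, we find policies $p,p'$ such that
$$z+L_1m(p,q)\qquad\text{and}\qquad z+L_1m(p,q)+L_2m(p',q')$$
are positive multiples of tables of $\mathcal C_\delta$.

For $s\in\{0,1\}$, replace each family $[c_0,c_1]$ by the constant $c_s$ when computing the entries of group $s$. This changes each vector $z_s(\cdot,b)$ of the two arrays by at most $(L_1+L_2)\omega$ in $\ell_1$ norm, and each such vector has mass at least $\kappa$. The modified arrays therefore satisfy equalized odds between groups $0$ and $1$ up to
$$\delta'=\delta+2(n+1)^2\omega/\kappa .$$

In the modified arrays, let $t_s,f_s\in\mathcal P(\mathcal A)$ be the decision distributions given labels $1$ and $0$ after the first period. Let $t'_s,f'_s$ be those after the second period. Put $\bar p_s=\int p'^{\,x,s}\,\mathrm d\mathbf Q^s$ and $\alpha=n/(n+1)$. The choice of $L_1$, $L_2$ and $q'$ gives
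$$t_0'=\tfrac12t_0+\tfrac12\bar p_0,\quad f_0'=\tfrac34f_0+\tfrac14\bar p_0,\quad t_1'=(1-\alpha)t_1+\alpha\bar p_1,\quad f_1'=\bigl(1-\tfrac\alpha2\bigr)f_1+\tfrac\alpha2\bar p_1 .$$
The Player's choices cancel in the combinations
$$2f_0'-t_0'=f_0-\tfrac12(t_0-f_0),\qquad2f_1'-t_1'=f_1-(1-\alpha)(t_1-f_1).$$

Write $|\cdot|$ for half the $\ell_1$ norm. The two left sides differ by at most $3\delta'$. We also have $|f_0-f_1|\le\delta'$ and $|t_1-f_1|\le|t_0-f_0|+2\delta'$. Since $1-\alpha\le1/25$,
$$\tfrac12|t_0-f_0|\le4\delta'+\tfrac1{25}\bigl(|t_0-f_0|+2\delta'\bigr).$$
Hence $|t_0-f_0|\le9\delta'$, and $|t_1-f_0|\le10\delta'$.

In the modified arrays, the first period adds no label $1$ to group $1$ and no label $0$ to group $0$. So $t_1=M_{1,1}$ and $f_0=M_{0,0}$. Since $z\in\mathcal C_\delta$, every group satisfies $|M_{s,1}-M_{s,0}|\le10\delta'+2\delta$. This is the claim, with $C_\kappa=20(n+1)^2/\kappa$. $\square$

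## D Proofs for Section 6

*Proof of Theorem 3.* By Proposition 1, it suffices to show that a stable $\mathcal K\subseteq\mathcal C_0$ contains only trivial tables. Take two groups $0,1$ and a set $F$ with $\mathbf Q^0(F)\ne\mathbf Q^1(F)$. Take two positive distributions on $\mathcal B$ that differ in every coordinate, and let $q$ equal one on $F$ and the other elsewhere. Trivial tables form a closed set. So, by Lemma 2, we need only consider $(\pi,M)\in\mathcal K$ with positive base rates and $\pi_0(b)\ne\pi_1(b)$ for all $b$.

Fix $\lambda\in(0,\infty)^{\mathcal B}$. Apply stability with the constant family $q^x=\lambda/\|\lambda\|_1$ and $u=1/(1+\|\lambda\|_1)$. Writing $\bar p_s=\int p^{x,s}\,\mathrm d\mathbf Q^s$, we obtain some $M'$ such that
$$\lambda_b\,(\bar p_s-M_b)=(\pi_s(b)+\lambda_b)\,(M'_b-M_b)\qquad\text{for }s\in\{0,1\}\text{ and }b\in\mathcal B .$$
Eliminating $M'_b$ between the two groups gives
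$$M_b=\bar p_0-w_b\,(\bar p_0-\bar p_1),\qquad\text{where}\quad w_b=\frac{\pi_0(b)+\lambda_b}{\pi_0(b)-\pi_1(b)} .$$

Suppose that the vector $(M_b(a))_{b\in\mathcal B}$ is not constant for some $a$. Then $\bar p_0(a)\ne\bar p_1(a)$, and $w$ lies in the plane spanned by this vector and $(1,\dots,1)$. That plane does not depend on $\lambda$. But as $\lambda$ varies, $w$ ranges over a non-empty open subset of $\mathbb R^{\mathcal B}$, and $|\mathcal B|\ge3$. This is a contradiction, so the table is trivial. $\square$

*Proof of Proposition 3.* For $\tau=1$, use Theorem 1. For $\tau<1$, the note at the end of Appendix A.1 gives a guaranteed set $\mathcal K\subseteq\mathcal C_0$ that is stable with responses ignoring $s$. At a generic table of $\mathcal K$, the left side of (15) is then the same for two distinct groups $s,s'\ne o$. Hence
$$(\tau r_s-\pi_s-\tau r_{s'}+\pi_{s'})\,\Delta=0.$$
Letting $c\to0$ gives $(\pi_{s'}-\pi_s)\Delta=0$, so $\Delta=0$. Generic tables are dense in $\mathcal K$, so all its tables are trivial. $\square$

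*Proof of Proposition 4.* Suppose that this set is guaranteed. By Proposition 1 and Lemma 2, it has a stable subset $\mathcal K$ containing a table with positive base rates that are not all equal across groups. Periods of pure noise preserve these two properties.

Fix $\varepsilon\in(0,1)$. Lemma 3, with $c=1/2$ and $u=\varepsilon$, yields a table $(\pi,M)\in\mathcal K$ with $\mathrm{TV}(M_0,M_1)\le\varepsilon$. Choose a label $b$ with $M_0(b)\le1/2$. Apply Lemma 3 again, with $u=\varepsilon$ and with label $b$ drawn with probability $1-\varepsilon$.

In the resulting table of $\mathcal K$, label $b$ has frequency at least $(1-\varepsilon)^2$ in every group. By (5), its decision distributions lie on the segment $[M_0,M_1]$. Its error rate is therefore at least $(1-\varepsilon)^2(1/2-\varepsilon)$, while that of the constant decision $b$ is at most $2\varepsilon$. For small $\varepsilon$ the difference exceeds $\eta$, which is a contradiction. $\square$
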